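# The Computational Price of Borrowing Strength in High-Dimensional Multitask Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $M$ binary classification tasks with $n$ observations each. Their linear support vector machine (SVM) coefficients are the sum of a common component and centered task-specific deviations, all supported on $s$ of $p$ features. We ask whether the common component can be estimated as accurately as if all $N=nM$ observations came from one task. For well-conditioned Gaussian classes, the obstacle turns out to be computational. Up to logarithmic factors, the minimax error is $\sqrt{s/N}$. We construct a polynomial-time estimator with error $\sqrt{s/N}\min\{1+s/\sqrt n,M^{1/4}\}$ and prove a matching low-degree lower bound. Under the hypergraphic planted clique conjecture, we show that $s\asymp\sqrt n$ is the threshold for attaining the minimax rate in polynomial time. We also show, under the same conjecture, that for $s\ge\sqrt N$ the effective sample size of efficient methods is $n\sqrt M$ rather than $nM$. Below the threshold, a linear program recovers the support of the common component at the pooled signal level, with no irrepresentable condition.

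**Key words and phrases:** Debiasing, heterogeneous data, hypergraphic planted clique, multitask learning, statistical–computational gap, support vector machine.

## 1. Introduction

Related studies are analyzed together in the hope that what they share can be learned at the accuracy of the combined sample. A standard model writes the coefficient vector of task $m$ as $\mu+\alpha^{(m)}$, with deviations that sum to zero, and assumes that few features are active. Cai, Liu and Xia (2022) studied this model for smooth losses. Peng, Wang, Liu and Lian (2026) brought it to the linear SVM by smoothing the hinge loss and combining $\ell_1$ and $\ell_{2,1}$ penalties. Their bound on the joint error of all components has order $\{s(M+\log(p\vee N))/N\}^{1/2}$. This is never below $\sqrt{s/n}$, however many tasks there are, and their Remark 2 leaves component-specific rates open. The central question is whether $\mu$ can be estimated at the pooled rate $\sqrt{s/N}$.

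The best general guarantees we know come from averaging debiased estimators (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). See Lee et al. (2017) and Battey et al. (2018) for identical tasks, and Maity, Sun and Banerjee (2022) for heterogeneous ones. Each task contributes a bias of order $s\log p/n$ per coordinate, so these guarantees reach the pooled rate only when $s^2M\log p\lesssim n$. We show that the factor $M$ can be removed from this requirement, and that the remaining condition $s^2\lesssim n$ is a computational barrier.

The scale $s\asymp\sqrt n$ also arises in a single regression. There it is a statistical threshold for inference on one coefficient (Cai and Guo, 2017). Xie and Huang (2026) give evidence of computational barriers for testing a linear functional when the design covariance is unknown. Their problem and ours are both related to sparse canonical correlation analysis (Gao, Ma and Zhou, 2017). Our loss, however, is the ordinary Euclidean estimation error, for which a single well-conditioned sparse regression has no computational gap. The gap here is created by combining tasks. Hardness of multitask learning for Boolean concept classes is studied by Bairaktari et al. (2022).

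This paper makes four contributions. First, we give a polynomial-time estimator that debiases all tasks jointly through one semidefinite program, without assuming sparse precision matrices. Second, we reduce hypergraphic planted clique (HPC) detection to the estimation of $\mu$. Third, we prove a low-degree lower bound that matches our estimator wherever it falls short of the minimax rate. Finally, we give a variable selection procedure that works at the pooled signal level throughout the computationally easy regime.

Up to logarithmic factors, the minimax error is $\sqrt{s/N}$ in every row of the following table.

| Sparsity | Polynomial-time error | Matching lower bound |
|---|---|---|
| $s\le\sqrt n$ | $\sqrt{s/N}$ | information-theoretic |
| $\sqrt n\le s\le\sqrt n\,M^{1/4}$ | $s^{3/2}/(n\sqrt M)$ | low-degree |
| $s\ge\sqrt n\,M^{1/4}$ | $\{s/(n\sqrt M)\}^{1/2}$ | low-degree, and HPC when $s\ge\sqrt N$ |

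### 1.1 Organization and Notations

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material after Section 4 contains all proofs.

**Notations.** Let $\ell=\log(p\vee N)$. A bar denotes an average over tasks, so $\overline a=M^{-1}\sum_m a^{(m)}$ and $\overline{ab}=M^{-1}\sum_m a^{(m)}b^{(m)}$. We drop the task superscript when a statement holds for each task. We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{\max}$ for the Euclidean, operator and entrywise maximum norms. The entrywise product is $\circ$, the $j$th basis vector is $e_j$, and $1_U$ is the indicator vector of a set $U$.

The constants $c$, $C$ and those hidden in $\lesssim$ depend only on the constant $L$ in Condition 1, and on fixed exponents where these appear. "With high probability" means with probability at least $1-C/(p\vee N)$, uniformly over the model. Algorithms may be randomized, and real arithmetic and Gaussian sampling have unit cost.

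## 2. Multitask SVM with Joint Debiasing

### 2.1 Problem Formulation

The tasks are independent, and task $m$ supplies $n$ independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$. Let $(b^{(m)},\beta^{(m)})$ minimize the population hinge risk $\mathbb E^{(m)}\{1-y(b+x^\top\beta)\}_+$. As in Peng et al. (2026), write
$$\beta^{(m)}=\mu+\alpha^{(m)},\qquad \sum_m\alpha^{(m)}=0 .$$
Let $S_\mu$ be the support of $\mu$, and let $S_\alpha$ be the union of the supports of the $\alpha^{(m)}$.

We take $y$ uniform on $\{-1,1\}$ and
$$x\mid y\sim\mathcal N\big(\nu^{(m)}+y\delta^{(m)},\ \Sigma^{(m)}\big),\tag{2.1}$$
with all parameters unknown and task-specific. Put $\Delta^2=\delta^\top\Sigma^{-1}\delta$. By Koo et al. (2008), the SVM slope is
$$\beta=f(\Delta)\,\Sigma^{-1}\delta,\qquad f(\Delta)=\frac1{\Delta(\Delta+a_\Delta)}.\tag{2.2}$$
Here $a_\Delta$ solves $\varphi(a)=\Delta\Phi(a)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. We use only that $f$ is positive and smooth.

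### 2.2 Reduction to Regression and Screening

A *regression family* consists of $M$ independent samples of a common size between $cn$ and $n$. Sample $m$ is i.i.d. from
$$Y=x^\top\theta^{(m)}+\epsilon,\qquad x\sim\mathcal N(0,\Gamma^{(m)}),$$
where $\epsilon$ is centered Gaussian and independent of $x$. For a constant $L_1\ge1$, the eigenvalues of $\Gamma^{(m)}$ lie in $[1/L_1,L_1]$ and $\operatorname{Var}(Y)\le L_1$. All the $\theta^{(m)}$ are supported on one set $S$ of size $s$.

Lemma 3 below converts the classification data, in polynomial time, into a regression family for which $\overline\theta-\mu$ is negligible. It therefore suffices to estimate $\overline\theta$.

The *screening algorithm* is a forward selection in the style of Shalev-Shwartz, Srebro and Zhang (2010). It starts from $T=\emptyset$ and runs $\lceil3L_1^2\ell\rceil$ rounds, each using two fresh batches of size $n_1\asymp n/\ell$ from every task. On one batch it computes the partial covariances
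$$\hat g_j=X_j^\top P_T^\perp Y/(n_1-|T|),$$
where $P_T^\perp$ projects onto the orthogonal complement of the columns in $T$. It computes $\hat g_j'$ in the same way on the other batch. It then adds to $T$ the $s$ indices with the largest values of $\overline{\hat g_j\hat g_j'}$. As in the normal means model (Kolar, Lafferty and Wasserman, 2011), such quadratic statistics detect effects of size about $n^{-1/2}M^{-1/4}$.

### 2.3 Joint Debiasing

Split the regression family into three equal parts. Run the screening algorithm on the first to obtain $T$. On the second, let $\tilde\theta^{(m)}$ be the least squares fit of task $m$ on the features in $T$.

Let $(X^{(m)},Y^{(m)})$ denote the third part. For vectors $u_j^{(m)}$, define $p\times p$ matrices by
$$R^{(m)}_{jl}=\big(X^{(m)\top}u_j^{(m)}-e_j\big)_l .$$
Put $\eta=C_1\sqrt{\ell/n}$ and $\omega=C_1\eta^2\sqrt{\ell/M}$, with $C_1$ a large constant. Using only the designs, find vectors $u_j^{(m)}$ and symmetric matrices $E_l$ such that, for all $j$, $l$ and $m$,
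$$\|u_j^{(m)}\|^2\le C_1/n,\qquad |R^{(m)}_{jl}|\le\eta,\tag{2.3}$$
$$\frac1M\sum_m R^{(m)}_{\cdot l}R_{\cdot l}^{(m)\top}\preceq\eta^2I+E_l,\qquad\|E_l\|_{\max}\le\omega.\tag{2.4}$$
By Schur complements, this is a semidefinite program of polynomial size.

Constraint (2.3) is that of Javanmard and Montanari (2014). Constraint (2.4) couples the tasks, and prevents the biases of many coordinates from lining up. Its form comes from the dual of the semidefinite relaxation of sparse eigenvalues (d'Aspremont et al., 2007; Berthet and Rigollet, 2013).

Set
$$z_j^{(m)}=\tilde\theta_j^{(m)}+u_j^{(m)\top}\big(Y^{(m)}-X^{(m)}\tilde\theta^{(m)}\big).$$
If $1+s/\sqrt n\le M^{1/4}$, the estimator $\hat\mu$ keeps the $s$ entries of $\overline z$ that are largest in absolute value and sets the rest to zero. Otherwise, $\hat\mu$ is the average of the $\tilde\theta^{(m)}$.

## 3. Theoretical Analysis

### 3.1 Estimation Error Bounds

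We work under three conditions. The estimators may depend on $s$ and $L$.

**Condition 1.** Model (2.1) holds. For a fixed $L\ge4$, the eigenvalues of $\Sigma$ and the number $\Delta^2$ lie in $[1/L,L]$ in every task.

**Condition 2.** $|S_\mu\cup S_\alpha|\le s$.

**Condition 3.** $3\le s\le p/4$, $M\le n$, and $s\ell^3\le c_0n$ for a small constant $c_0$.

Let $\mathcal P$ be the set of joint laws of the data that satisfy Conditions 1 and 2.

**Remark 1.** Peng et al. (2026) verify their density condition for Gaussian classes and use such classes in their simulations. Their theory covers more distributions, and our lower bounds carry over to any larger model. Their growth condition implies $sM=o(n)$, so Condition 3 allows more tasks than theirs does.

The first result is a benchmark that ignores computation.

**Theorem 1.** *Under Conditions 1–3, an estimator that searches over all sets of at most $2s$ features has Euclidean error at most $C\sqrt{s\ell/N}$ with high probability. Conversely, under some member of $\mathcal P$, any given estimator has error at least $c\sqrt{s\log(p/s)/N}$ with probability at least $c$.*

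**Theorem 2.** *Under Conditions 1–3, the polynomial-time estimator of Section 2.3 satisfies, with high probability,*
$$\|\hat\mu-\mu\|\lesssim\ell^3\sqrt{\frac sN}\,\min\Big\{1+\frac s{\sqrt n},\ M^{1/4}\Big\}.$$

Thus the pooled rate is attained efficiently, up to logarithms, whenever $s\lesssim\sqrt n$. For every $s$, the bound improves on $\sqrt{s/n}$ by a factor of at least $M^{1/4}$, again up to logarithms.

### 3.2 Computational Lower Bounds

Let $\mathcal G_d(v)$ be the $d$-uniform hypergraph on $v$ vertices that contains each hyperedge independently with probability $1/2$. Let $\mathcal G_d(v,k)$ be obtained from it by adding all hyperedges inside a uniformly random set of $k$ vertices. We use the following conjecture of Zhang and Xia (2018), as formulated by Luo and Zhang (2020).

**HPC conjecture.** *Fix $d\ge3$ and $\tau\in(0,1/2)$. For any polynomial-time test of $\mathcal G_d(v)$ against $\mathcal G_d(v,\lfloor v^{1/2-\tau}\rfloor)$, the sum of the two error probabilities has limit inferior greater than $1/2$ as $v\to\infty$.*

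**Theorem 3.** *Assume the HPC conjecture. Fix $a\in(0,1]$, $b\in(1/2,1)$ and $\varepsilon>0$, and let $M=\lceil n^a\rceil$, $s=\lceil n^b\rceil$ and $p=n^3$. Put*
$$r_n=\sqrt{\frac sN}\,\min\Big\{\frac{s^2}n,\ M\Big\}^{1/4}.$$
*No polynomial-time estimator satisfies $\sup_{P\in\mathcal P}P(\|\hat\mu-\mu\|>n^{-\varepsilon}r_n)\le1/5$ for all large $n$.*

Once $b>1/2$, every efficient estimator loses a power of $n$ relative to Theorem 1. This includes the composite-penalized smoothed SVM, with any bandwidth and penalties selected in polynomial time. Theorems 2 and 3 therefore locate the threshold at $s\asymp\sqrt n$.

For $s\ge\sqrt N$, the two theorems also agree on the rate. For example, let $M=n^{1/4}$ and $s=n^{2/3}$, which satisfy the growth condition of Peng et al. (2026). Their bound is $n^{-8/48}$, the optimal polynomial-time rate is $n^{-11/48}$, and the minimax rate is $n^{-14/48}$.

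For $\sqrt n\ll s\ll\sqrt N$, Theorem 3 does not match Theorem 2. The next theorem does, within the low-degree framework (Kunisky, Wein and Bandeira, 2019).

**Theorem 4.** *Let $3\le s\le n$, $p\ge s^2$ and $D=D_n\to\infty$. There are a law $Q\in\mathcal P$, with common component $\mu_Q$, and a mixture $P$ of members of $\mathcal P$ with the following properties.*

*(i) Every component of the mixture satisfies*
$$\|\mu-\mu_Q\|\ge cD^{-5/2}\sqrt{\frac sN}\,\min\Big\{\frac s{\sqrt n},\ M^{1/4}\Big\}.$$

*(ii) Uniformly over polynomials $h$ of degree at most $D$ in the data,*
$$|\mathbb E_Ph-\mathbb E_Qh|\le o(1)\{\operatorname{Var}_Q(h)\}^{1/2}.$$

An estimator with error below half the separation in (i) would distinguish $P$ from $Q$. Taking $D$ polylogarithmic, an estimator that improved on Theorem 2 by a power of $n$ would either contradict Theorem 1 or solve a testing problem on which all polynomials of that degree fail. This is standard evidence of hardness, although such evidence is not conclusive for every problem (Buhai et al., 2025).

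**Remark 2.** Both constructions use suppressor variables. A set $V$ of features has effects whose signs vary across tasks and which are too weak to find efficiently. A second set $U$ is independent of the label, but is correlated with $V$ with the same varying signs. The two signs cancel in $\Sigma^{-1}\delta$, so the coefficients on $U$ have one sign in all tasks and survive averaging.

**Remark 3.** All five theorems hold for any positive smooth $f$ in (2.2). The choice $f\equiv2$ gives the logistic regression coefficient, so the gap is not caused by the nonsmoothness of the hinge loss.

### 3.3 Variable Selection Consistency

Selecting $S_\mu$ calls for a bound on every coordinate. We obtain one from a Dantzig selector (Candès and Tao, 2007) in a norm built from the designs.

Fix $\varepsilon\in(0,1)$, and set $\tau=n^{-\varepsilon/2}$ and $K=\lceil1/\varepsilon\rceil$. On the whole regression family, choose $u_j^{(m)}$ satisfying (2.3), again using only the designs. Define vectors in $\mathbb R^M$ by
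$$\zeta_j=\big(u_j^{(m)\top}Y^{(m)}\big)_{m},\qquad r_{jl}=\big(R_{jl}^{(m)}/\eta\big)_{m}.$$
Let $\mathcal W_k$ be the set of entrywise products of $k$ of the vectors $r_{jl}$, with repetition allowed, and let $\mathcal W_0=\{\mathbf 1\}$. For $v\in\mathbb R^M$, put
$$\|v\|_*=\max\Big\{\tau^K\|v\|_\infty,\ \max_{0\le k<K}\,\max_{w\in\mathcal W_k}\tau^k\,|\overline{wv}|\Big\}.$$
This norm dominates $|\overline v|$ and is small on noise, and multiplication by $r_{jl}$ increases it by at most a factor $1/\tau$. With $\lambda=C_2\sqrt{\ell/N}$, let $(\hat v_j)$ solve the linear program
$$\min\sum_j\|v_j\|_*\quad\text{subject to}\quad\max_j\Big\|\zeta_j-v_j-\eta\sum_l r_{jl}\circ v_l\Big\|_*\le\lambda.\tag{3.1}$$
Let $\check\mu_j$ be the mean of $\hat v_j$ if this mean exceeds $C_3\sqrt{\ell/N}$ in absolute value, and zero otherwise. Here $C_2$ and $C_3$ are large constants. The running time is $(pN)^{O(1/\varepsilon)}$.

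**Theorem 5.** *Suppose that Conditions 1–3 hold, $s^2\ell^3\le n^{1-\varepsilon}$, and $n$ is large. With high probability, $\check\mu$ is supported in $S_\mu$ and*
$$\|\check\mu-\mu\|_\infty\le2C_3\sqrt{\ell/N},\qquad\|\check\mu-\mu\|\le2C_3\sqrt{|S_\mu|\,\ell/N}.$$
*On the same event, its support equals $S_\mu$ if $\min_{j\in S_\mu}|\mu_j|>2C_3\sqrt{\ell/N}$.*

Theorem 5 needs no irrepresentable condition and no lower bound on the heterogeneous effects. Its signal requirement has the order needed for $N$ homogeneous observations. By comparison, Theorem 2 of Peng et al. (2026), which also recovers $S_\alpha$, requires signals of larger order than $\sqrt{s/n}$.

## 4. Conclusions

Heterogeneous tasks contain enough information to estimate their common component at the pooled rate. Efficient algorithms can extract it when $s\lesssim\sqrt n$. Under the HPC conjecture they cannot do so beyond this threshold, and for $s\ge\sqrt N$ they gain only a factor $\sqrt M$ in sample size from $M$ tasks.

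The results have three limitations. The upper bounds are proved for balanced Gaussian classes. For $\sqrt n\ll s\ll\sqrt N$, the reduction establishes a polynomial gap, but its exact size is supported only by the low-degree bound. Finally, the convex programs are large and their logarithmic factors have not been optimized. They establish what is possible in polynomial time, and we have not evaluated them numerically.

## Supplementary Material

We use the Bernstein, Hoeffding and Gaussian concentration inequalities. We also use that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. See Wainwright (2019, Chapters 2 and 6).

In the upper bounds, adjusting constants gives each event a failure probability of at most $e^{-A\ell}$ for any fixed $A$. We may therefore intersect polynomially many events. We enlarge $S_\mu\cup S_\alpha$ to a set $S$ of size exactly $s$.

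### S.1 Auxiliary Lemmas

In a regression family, let $\theta[T]$ be the population least squares coefficient on the features in $T$, padded with zeros. Its excess risk is
$$\mathcal E(T)=(\theta-\theta[T])^\top\Gamma(\theta-\theta[T]).$$
The residual $Y-x^\top\theta[T]$ is Gaussian, is independent of $x_T$, and has variance at most $L_1$. Together with the singular value bound, this gives the following fact.

**(LS)** Let $T$ be independent of the sample, with $|T|\le Cs\ell$. Given $X_T$, the least squares fit on $T$ is Gaussian with mean $\theta[T]$. With high probability, its covariance is at most $(C/n)I$ in every task. The covariance bound also holds simultaneously for all sets of size at most $2s$.

**Lemma 1.** *From the data of one task, one can compute in polynomial time a sample whose law is within total variation $Ce^{-cn}$ of $\lfloor n/4\rfloor$ i.i.d. draws from a Gaussian linear model. This model has $\operatorname{Var}(Y)=1$, design covariance $\Gamma=\Sigma+\delta\delta^\top$, coefficient $\gamma=\Sigma^{-1}\delta/(1+\Delta^2)$ and noise variance $\sigma^2=1/(1+\Delta^2)$.*

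*Proof.* Let $\mathbf y$ be the label vector and $\mathbf y_c$ its projection on $\mathbf 1^\perp$. Draw $\mathbf Y\sim\mathcal N(0,I_{\lfloor n/4\rfloor})$. Except with probability $Ce^{-cn}$, we have $\|\mathbf Y\|\le\|\mathbf y_c\|$.

In that case, extend $\mathbf Y$ to a vector in $\mathbb R^{n-1}$ of length $\|\mathbf y_c\|$. Take a linear isometry from $\mathbf 1^\perp$ onto $\mathbb R^{n-1}$ that maps $\mathbf y_c$ to this vector, and keep its first $\lfloor n/4\rfloor$ coordinates. This gives a matrix $O$ with orthonormal rows such that $O\mathbf 1=0$ and $O\mathbf y=\mathbf Y$.

Then $OX=\mathbf Y\delta^\top+\Xi$. Given $(\mathbf y,\mathbf Y)$, the rows of $\Xi$ are i.i.d. $\mathcal N(0,\Sigma)$. Up to the exceptional event, the rows of $(OX,\mathbf Y)$ are therefore i.i.d. centered Gaussian, with $\operatorname{Cov}(x)=\Gamma$ and $\operatorname{Cov}(x,Y)=\delta$. The Sherman–Morrison formula gives $\gamma$ and $\sigma^2$. ∎

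Since $\|\delta\|^2\le L^2$, these samples form a regression family. From now on, put
$$\rho^2=\frac{s\ell^2}{n\sqrt M}.$$

**Lemma 2.** *In a regression family, the screening algorithm returns a set with $|T|\le Cs\ell$. With high probability, $\overline{\mathcal E(T)}\lesssim\rho^2$.*

*Proof.* Condition on the set $T$ at the start of a round. In each task, put $d=\theta-\theta[T]$ and $g=\Gamma d$. Then $g_T=0$ and $d$ is supported on $S\cup T$, so
$$\mathcal E(T)=g_S^\top d_S\le\|g_S\|\{L_1\mathcal E(T)\}^{1/2}.$$
For any set $J$, the vector $\theta[T]+g_J/L_1$ is supported on $T\cup J$, and its excess risk bounds $\mathcal E(T\cup J)$. Hence
$$\|g_S\|^2\ge\mathcal E(T)/L_1,\qquad\mathcal E(T\cup J)\le\mathcal E(T)-\|g_J\|^2/L_1.\tag{S.1}$$

The population residuals of $x_j$ and $Y$ on $x_T$ are jointly Gaussian and independent of $x_T$, and their covariance is $g_j$. Thus $\xi_j=\hat g_j-g_j$ is distributed as the mean of $n'=n_1-|T|$ i.i.d. centered variables with bounded sub-exponential norm. So is the independent copy $\xi_j'=\hat g'_j-g_j$.

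Condition 3 gives $n'\asymp n/\ell$ and $n'\ge\ell$. For fixed weights $w$, Bernstein's inequality therefore yields, with high probability,
$$|\xi_j^{(m)}|\lesssim\sqrt{\ell/n'},\qquad|\overline{w\xi_j}|\lesssim\big\{\overline{w^2}\,\ell/(Mn')\big\}^{1/2},$$
and likewise for $\xi'_j$. Apply the second bound with $w=g_j$ to both errors. Apply it also to $\xi_j$ with $w=\xi_j'$, conditionally on $\xi_j'$. Writing $G_j=\overline{g_j^2}$, we obtain
$$\big|\overline{\hat g_j\hat g_j'}-G_j\big|\le C\sqrt{\frac{G_j\ell}{Mn'}}+\frac{C\ell}{n'\sqrt M}\le\frac{G_j}2+\frac{C\rho^2}s .$$

The selected set $J$ has a total score at least that of $S$. Hence $\sum_{j\in J}G_j\ge\frac13\sum_{j\in S}G_j-C\rho^2$. Averaging (S.1) over tasks gives
$$\overline{\mathcal E(T\cup J)}\le\Big(1-\frac1{3L_1^2}\Big)\overline{\mathcal E(T)}+C\rho^2 .$$
Initially $\mathcal E(\emptyset)\le L_1$. After $\lceil3L_1^2\ell\rceil$ rounds, the average excess risk is at most $L_1e^{-\ell}+C\rho^2\lesssim\rho^2$. ∎

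**Lemma 3.** *Under Conditions 1–3, one can compute in polynomial time samples with the following property, up to the total variation error in Lemma 1. Conditionally on an auxiliary part of the data, they form a regression family with support $S$. With high probability,*
$$\|\overline\theta-\mu\|\lesssim\sqrt{\ell/N}+\rho^2\lesssim\sqrt{s\ell/N}.$$

*Proof.* By (2.2), $\beta=\psi(\sigma^2)\gamma$, where $\psi(t)=f(\sqrt{1/t-1})/t$. The possible values of $\sigma^2$ form a compact subinterval of $(0,1)$. Extend $\psi$ from that interval to a smooth compactly supported function on $\mathbb R$.

Split the samples of Lemma 1 into three equal parts. Obtain $T$ from the first by Lemma 2. On the second, let $\hat t$ be the residual mean square of the regression on $T$, and put $\hat w=\psi(\hat t)$ in each task. On the third, multiply the responses by $\hat w$. Given the first two parts, the result is a regression family with $\theta=\hat w\gamma$.

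Now condition on $T$. In distribution, $\hat t=\{\sigma^2+\mathcal E(T)\}\|Z\|^2/n'$, where $Z\sim\mathcal N(0,I_{n'})$, $n'\asymp n$ and $\sigma^2+\mathcal E(T)\le1$. Taylor's theorem gives
$$|\mathbb E\hat w-\psi(\sigma^2)|\lesssim\mathcal E(T)+1/n.$$
Since $\|\gamma\|\le C$ and $M\le n$, it follows that $\|\mathbb E\overline\theta-\mu\|\lesssim\rho^2+N^{-1/2}$.

Each $\hat w$ is a $Cn^{-1/2}$-Lipschitz function of its vector $Z$. By independence across tasks, $\mathbb E\|\overline\theta-\mathbb E\overline\theta\|^2\lesssim1/N$. Moreover, $\|\overline\theta-\mathbb E\overline\theta\|$ is a $CN^{-1/2}$-Lipschitz function of all $M$ vectors together. Gaussian concentration bounds it by $C\sqrt{\ell/N}$.

The last inequality of the lemma follows from $\rho^2=\sqrt{s\ell/N}\sqrt{s\ell^3/n}$. ∎

### S.2 Proof of Theorem 1

In the family of Lemma 3, let $\hat\mu[J]$ be the average of the least squares fits on $J$. If $J\supseteq S$, then $\theta[J]=\theta$. By (LS) and a union bound, with high probability,
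$$\|\hat\mu[J]-\overline\theta\|\le r:=C\sqrt{s\ell/N}\quad\text{for all }J\supseteq S\text{ with }|J|\le2s .$$
Choose $\hat S$ among the sets $I$ of size $s$ to minimize
$$\max\{\|\hat\mu[J]-\hat\mu[I]\|:J\supseteq I,\ |J|\le2s\}.$$
The value at $I=S$ is at most $2r$. Hence $\|\hat\mu[\hat S]-\hat\mu[\hat S\cup S]\|\le2r$, and so $\|\hat\mu[\hat S]-\overline\theta\|\le3r$. Lemma 3 completes the upper bound.

For the lower bound, take a family of vectors $v\in\{0,1\}^{p-1}$ with $s-1$ ones, pairwise Hamming distances at least $(s-1)/2$, and log-cardinality at least $cs\log(p/s)$ (Massart, 2007, Lemma 4.10). Let all tasks have $\nu=0$, $\Sigma=I$ and $\delta=(1,tv)$, where $t^2=c'\log(p/s)/N$.

These models share one value of $\Delta^2\in[1,2]$. By (2.2), their common components are therefore at least $ct\sqrt s$ apart. Their Kullback–Leibler divergences are at most $Nt^2s$. Fano's inequality gives the claim when $c'$ is small. ∎

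### S.3 Proof of Theorem 2

By Lemma 3, it suffices to bound $\|\hat\mu-\overline\theta\|$. Put $d=\theta-\theta[T]$ in each task. These vectors are supported on $S\cup T$, a set of size at most $Cs\ell$. Lemma 2 gives $\overline{\|d\|^2}\lesssim\rho^2$.

By (LS), the average of the $\tilde\theta^{(m)}$ is within $C\sqrt{s\ell/N}$ of $\overline{\theta[T]}$. Its error is therefore at most $C\rho=C\ell\sqrt{s/N}\,M^{1/4}$. This proves the theorem when $1+s/\sqrt n>M^{1/4}$. The other case takes three steps.

*Step 1: feasibility.* Let $n_2\asymp n$ be the size of the third part, and take $u_j=X\Gamma^{-1}e_j/n_2$. Then $R_{jl}$ is the mean of $n_2$ copies of the centered sub-exponential variable $(\Gamma^{-1}x)_jx_l-1\{j=l\}$. Also, $\|u_j\|^2$ is distributed as $(\Gamma^{-1})_{jj}\chi^2_{n_2}/n_2^2$. Hence (2.3) holds with high probability.

The Gaussian fourth moment formula gives
$$\mathbb E\,R_{\cdot l}R_{\cdot l}^\top=n_2^{-1}\big(\Gamma_{ll}\Gamma^{-1}+e_le_l^\top\big)\preceq\eta^2I/2 .$$
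Take $E_l=\overline{R_{\cdot l}R_{\cdot l}^\top}-\mathbb E\,\overline{R_{\cdot l}R_{\cdot l}^\top}$. Each product $R_{jl}R_{j'l}$ has second moment $O(n^{-2})$, and exceeds $\eta^2$ in absolute value with probability at most $e^{-A\ell}$. Truncating it at $\eta^2$ changes its mean by $O(n^{-1}e^{-A\ell/2})$.

Hoeffding's inequality across the $M$ tasks now gives $\|E_l\|_{\max}\le\omega/2$ with high probability. Thus the program is feasible, with slack in every constraint when $C_1$ is large.

*Step 2: noise.* For the feasible point selected by the algorithm,
$$z_j-\theta_j=(Rd)_j+\big\{R(\theta[T]-\tilde\theta)\big\}_j+u_j^\top\epsilon .$$
Condition on $T$, on the columns in $T$ of the second part, and on the designs of the third part. The last two terms are then centered Gaussian and independent across tasks. By (LS) and (2.3), their total variance is at most $C(1+|T|\eta^2)/n\lesssim1/n$. With high probability, their average over tasks is $O(\sqrt{\ell/N})$ for every $j$.

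*Step 3: bias.* Let $v$ be a unit vector with at most $2s$ nonzero entries. By (2.4),
$$\overline{(v^\top R_{\cdot l})^2}\le\eta^2+\omega\|v\|_1^2\le\eta^2+2s\omega.$$
Apply the Cauchy–Schwarz inequality over tasks and then over $l$:
$$|v^\top\overline{Rd}|\le(\eta^2+2s\omega)^{1/2}\sum_{l\in S\cup T}\big(\overline{d_l^2}\big)^{1/2}\lesssim(\eta^2+s\omega)^{1/2}\sqrt{s\ell}\,\rho\lesssim\ell^3\Big(\frac s{nM^{1/4}}+\frac{s^{3/2}}{n\sqrt M}\Big).$$
The second term in parentheses equals $\sqrt{s/N}\,(s/\sqrt n)$. Since $M\le n$, the first is at most $\sqrt{s/N}\,(s/\sqrt n)^{1/2}$. Combining this with Step 2,
$$\max_{|J|\le2s}\|(\overline z-\overline\theta)_J\|\lesssim\ell^3\sqrt{s/N}\,(1+s/\sqrt n).$$

Let $J$ be the union of $S$ and the $s$ retained indices. Then $\hat\mu$ is a best $s$-sparse approximation to $\overline z_J$, and $\overline\theta$ is $s$-sparse and supported in $J$. Hence $\|\hat\mu-\overline\theta\|\le2\|(\overline z-\overline\theta)_J\|$, which completes the proof. ∎

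### S.4 Proof of Theorem 3

We turn a hypergraph into a multitask data set. Step 2 uses Gaussianization, rotation and cloning, which are standard in average-case reductions (Ma and Wu, 2015; Brennan and Bresler, 2020).

*Step 1: a three-way array.* Fix a large integer $d_2$ and a small $\tau>0$. Put $d_1=\lfloor ad_2\rfloor$, $d_3=\lfloor2bd_2\rfloor$ and $d=d_1+d_2+d_3$. Take an HPC instance on $dq$ vertices, and let $n=q^{d_2}$.

Divide the vertices into $d$ fixed parts of size $q$, and keep the hyperedges that have one vertex in each part. Merge the first $d_1$ indices, the next $d_2$, and the last $d_3$. This gives a binary array of shape $q^{d_1}\times n\times q^{d_3}$, where $q^{d_1}\le M$ and $q^{d_3}\le n^2$.

Given the clique, the entries are independent fair bits, except that they equal one on a product set $I_0\times U\times V$. Under the null hypothesis, these three sets are empty.

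Under the alternative, each part contains order $q^{1/2-\tau}$ clique vertices, with probability tending to one. Put $\varepsilon'=\varepsilon/5$. For $d_2$ large and $\tau$ small, the sizes $k_1,k_2,k_3$ of the three sets then satisfy, for large $q$,
$$n^{-\varepsilon'}\sqrt M\le k_1\le\sqrt M,\qquad n^{-\varepsilon'}\sqrt n\le k_2\le\sqrt n,\qquad n^{-\varepsilon'}s\le k_3\le s/2.\tag{S.2}$$

*Step 2: Gaussian matrices.* Let $\lambda_0=1/\log n$. Replace each one by a draw from $\mathcal N(\lambda_0,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-\lambda_0)\}_+$. Rejection sampling from $\varphi$ produces such a draw with acceptance rate at least $1/2$.

A fair bit is mapped to a law whose total variation distance from $\mathcal N(0,1)$ is at most
$$\int\{\varphi(x-\lambda_0)-2\varphi(x)\}_+\,dx\le1-\Phi\Big(\frac{\log2}{\lambda_0}-\frac{\lambda_0}2\Big)\le e^{-c\log^2n}.$$
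Summed over all entries, this error is $o(1)$. Pad the array with independent standard normals to shape $M\times n\times p'$, where $p'=p-n-1$. Up to that error, we now have $\lambda_0\,1_{I_0}\otimes1_U\otimes1_V$ plus standard Gaussian noise.

Rotate the first index by a Haar orthogonal matrix $O$, and call the result $\mathcal T$. Draw an independent standard Gaussian array $\mathcal Z$, and form $(\mathcal T\pm\mathcal Z)/\sqrt2$. Given the clique and $O$, these are two independent copies of $g\otimes1_U\otimes1_V$ plus standard Gaussian noise, where $g=\lambda_0O1_{I_0}/\sqrt2$. By concentration on the sphere, with probability tending to one,
$$\max_mg_m^2\le k_1/M\le M^{-1/2},\qquad\overline{g^2}=\frac{k_1}{2M\log^2n}.\tag{S.3}$$

For task $m$, take the $m$th slice of the first copy, an $n\times p'$ matrix. Place above it one more row, equal to $n^{-1/2}$ times the sum of the rows of the $m$th slice of the second copy. We obtain independent $(n+1)\times p'$ matrices
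$$B_m=g_m\begin{pmatrix}k_2/\sqrt n\\1_U\end{pmatrix}1_V^\top+Z_m,$$
where each $Z_m$ is standard Gaussian.

*Step 3: classification data.* Independently for each task, draw uniform labels $\mathbf y\in\{-1,1\}^n$, a column $X_0=\mathbf y+\mathcal N(0,I_n)$, and an $n\times n$ standard Gaussian matrix $X_1$. Put
$$t=\min\{1,\ N^{1/4}s^{-1/2}\},\qquad W=\frac{(\mathbf y,\ tX_1)}{4\sqrt n}.$$
With probability $1-o(1)$, every task has $\|X_1\|_{op}\le3\sqrt n$, and hence $\|W\|_{op}<1$. With a fresh standard Gaussian matrix $Z'$, set
$$X_2=WB_m+(I-WW^\top)^{1/2}Z'.$$
Output the labels $\mathbf y$ and the $n\times p$ design $(X_0,X_1,X_2)$. The construction takes polynomial time and does not use the clique.

Given $W$, the matrix $WZ_m+(I-WW^\top)^{1/2}Z'$ is standard Gaussian. So, given the clique and $O$, the output is within total variation $o(1)$ of independent tasks whose i.i.d. rows satisfy
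$$x_0=y+\xi_0,\qquad x_1=\xi_1,\qquad x_2=g_m\big(a_0y+b_0\,1_U^\top x_1\big)1_V+\xi_2 .$$
Here $\xi$ is standard Gaussian and independent of $y$, $a_0=k_2/(4n)$ and $b_0=t/(4\sqrt n)$.

*Step 4: the common component.* Let $F$ be the $p\times p$ matrix whose only nonzero block, in the rows of $x_2$ and the columns of $x_1$, is $g_mb_01_V1_U^\top$. Let $\delta=(1,\,0,\,g_ma_01_V)$. The last display reads $(I-F)x=y\delta+\xi$.

Since $F^2=0$ and $F\delta=0$, this is model (2.1) with $\nu=0$ and $\Sigma^{-1}=(I-F)^\top(I-F)$. By (S.2) and (S.3),
$$\|F\|_{op}^2=g_m^2b_0^2k_2k_3\le\frac{t^2s}{16\sqrt N}\le\frac1{16},\qquad\Delta^2=1+g_m^2a_0^2k_3\in[1,2].$$
Thus Condition 1 holds. Moreover,
$$\Sigma^{-1}\delta=\delta-F^\top\delta=\big(1,\ -g_m^2a_0b_0k_3\,1_U,\ g_ma_0\,1_V\big).$$
The joint support has size at most $1+k_2+k_3\le s$ for large $n$, so the model belongs to $\mathcal P$.

Let $\mu_{(1)}$ be the block of $\mu$ that corresponds to $x_1$. It vanishes under the null hypothesis. Under the alternative, all tasks contribute to it with the same sign. By (2.2), (S.2) and (S.3), for large $n$,
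$$\|\mu_{(1)}\|\ge c\,\overline{g^2}\,a_0b_0k_3\sqrt{k_2}\ge n^{-4\varepsilon'}\,\frac{ts}{n^{3/4}\sqrt M}=n^{-4\varepsilon'}r_n>2n^{-\varepsilon}r_n .$$

Suppose that an estimator with the stated guarantee exists. Apply it to the output, and reject when $\|\hat\mu_{(1)}\|>n^{-\varepsilon}r_n$. The two error probabilities of this test sum to at most $2/5+o(1)$, contradicting the conjecture. ∎

### S.5 Proof of Theorem 4

Assume $D\ge2$, and let $k=\lfloor(s-1)/2\rfloor$. Under both laws, the first feature is $x_0=y+\mathcal N(0,1)$, independent of the others given $y$. Under $Q$, the remaining features $x'$ are standard Gaussian and independent of $y$.

To define $P$, fix two disjoint blocks of $k^2$ coordinates of $x'$. Draw uniform $k$-subsets $U$ and $V$, one from each block, and put $u=1_U/\sqrt k$ and $v=1_V/\sqrt k$. Draw independent uniform signs $\sigma_m$. In task $m$, let
$$x'\mid y\sim\mathcal N\big(y\sigma_mt_1v,\ I+\sigma_mt_2(uv^\top+vu^\top)\big),$$
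where
$$t_1^2=\frac k{D^2n\sqrt M},\qquad t_2^2=\min\Big\{\frac14,\ \frac{k^2}{D^3n\sqrt M}\Big\}.$$

*Part (i).* The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, and $\Delta^2=1+t_1^2/(1-t_2^2)\le2$. The part of $\Sigma^{-1}\delta$ corresponding to $x'$ is
$$\frac{\sigma_mt_1v-t_1t_2u}{1-t_2^2}.$$
Every component of the mixture therefore belongs to $\mathcal P$ and satisfies $\|\mu-\mu_Q\|\ge ct_1t_2$. This gives (i).

*Part (ii).* Expand $dP/dQ$ in Hermite polynomials of the variables $x'$, conditionally on the labels and first features. Let $\Lambda_j$ be its component of total degree $j$, so that $\Lambda_0=1$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{j\le D}\|\Lambda_j\|_{L^2(Q)}^2\to1$.

For one observation and fixed $(u,v,\sigma)$, the Hermite generating function is
$$\mathbb E\,e^{w^\top x'-\|w\|^2/2}=\exp\{\sigma(v^\top w)(yt_1+t_2u^\top w)\}=:\sum_\alpha c_\alpha w^\alpha .$$
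The orthonormal Hermite coefficients of the likelihood ratio are $\sqrt{\alpha!}\,c_\alpha$.

Take an independent draw $(u',v',\sigma')$. In the inner product $\sum_\alpha\alpha!\,c_\alpha c'_\alpha$, the polynomials $(u^\top w)^i(v^\top w)^j$ and $(u'^\top w)^{i'}(v'^\top w)^{j'}$ are orthogonal unless $(i,j)=(i',j')$. In that case, their inner product is $i!\,j!\,(u^\top u')^i(v^\top v')^j$.

Mark degree by a variable $z$, and put
$$A=z^2t_2^2(u^\top u')(v^\top v'),\qquad B=zt_1^2(v^\top v').$$
Then
$$\sum_\alpha z^{|\alpha|}\alpha!\,c_\alpha c'_\alpha=\sum_{i,l\ge0}\binom{i+l}i\frac{(\sigma\sigma'A)^i(\sigma\sigma'B)^l}{l!}=H(\sigma\sigma'A,\ \sigma\sigma'B),$$
where $H(A,B)=(1-A)^{-1}e^{B/(1-A)}$.

Multiply over observations and average over the signs. As formal power series in $z$,
$$\sum_jz^j\|\Lambda_j\|^2=\mathbb E\,G(z),\qquad G(z)=\Big\{\frac{H(A,B)^n+H(-A,-B)^n}2\Big\}^M,$$
where the expectation is over the two draws of the supports. For fixed supports, $G$ has nonnegative coefficients. Its coefficients up to degree $D$ therefore sum to at most $z^{-D}G(z)$, for any $z\in(0,1]$.

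Let $Z=\max\{|U\cap U'|,|V\cap V'|\}$, and choose $z=D/\max\{D,Z\}$. Then both $A$ and $B$ are at most $\min\{1/4,\ 1/(Dn\sqrt M)\}$. In this range,
$$|\log H(\pm A,\pm B)\mp(A+B)|\le2(A+B)^2.$$
Using $\cosh x\le e^{x^2/2}$, we get
$$G(z)\le\exp\{3Mn^2(A+B)^2\}\le e^{12/D^2}.$$

Finally, each overlap is at least $l$ with probability at most $\binom klk^{-l}\le1/l!$, and $(l/D)^D\le e^l$. Therefore
$$1\le\sum_{j\le D}\|\Lambda_j\|^2\le e^{12/D^2}\Big(1+2\sum_{l>D}\frac{e^l}{l!}\Big)\longrightarrow1.\qquad∎$$

### S.6 Proof of Theorem 5

The argument adapts the mutual coherence proof of Lounici (2008) to the norm $\|\cdot\|_*$. Step 1 of Section S.3 shows that (2.3) is feasible with high probability. Write $\theta_j=(\theta_j^{(m)})_m$. Then
$$\zeta_j=\theta_j+\eta\sum_lr_{jl}\circ\theta_l+\xi_j .$$
Given the designs, the entries of $\xi_j$ are independent centered Gaussians with variance at most $C/n$.

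Every $w\in\mathcal W_k$ depends only on the designs and has entries in $[-1,1]$. Thus $\overline{w\xi_j}$ has conditional variance at most $C/N$, and there are at most $Kp^{2K}$ pairs $(w,j)$. Also $\tau^K\le n^{-1/2}\le M^{-1/2}$, so $\tau^K\|\xi_j\|_\infty\lesssim\sqrt{\ell/N}$ with high probability. A union bound gives $\max_j\|\xi_j\|_*\le\lambda$. Hence $(\theta_j)$ is feasible for (3.1).

Next, for all $j$, $l$ and $v$,
$$\|r_{jl}\circ v\|_*\le\|v\|_*/\tau.\tag{S.4}$$
To verify this, consider the terms that define the left side. For $k<K-1$, use $w\circ r_{jl}\in\mathcal W_{k+1}$. The terms with $k=K-1$ and the sup-norm term are at most $\tau^{K-1}\|v\|_\infty\le\|v\|_*/\tau$.

Put $D_j=\hat v_j-\theta_j$ and $D_{\max}=\max_j\|D_j\|_*$. Optimality in (3.1) gives $\sum_{j\notin S}\|D_j\|_*\le\sum_{j\in S}\|D_j\|_*$, so $\sum_j\|D_j\|_*\le2sD_{\max}$. Since both $(\hat v_j)$ and $(\theta_j)$ are feasible, (S.4) yields
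$$D_{\max}\le2\lambda+\frac\eta\tau\sum_l\|D_l\|_*\le2\lambda+\frac{2s\eta}\tau D_{\max}.$$
The assumption $s^2\ell^3\le n^{1-\varepsilon}$ gives $2s\eta/\tau\le2C_1/\ell\le1/2$ for large $n$. Thus $D_{\max}\le4\lambda$. Because $\|\cdot\|_*$ dominates the absolute mean, the mean of $\hat v_j$ is within $4\lambda$ of $\overline{\theta_j}$.

The same assumption gives $\rho^2\le\sqrt{\ell/N}$. By Lemma 3, the mean of $\hat v_j$ is therefore within $C_3\sqrt{\ell/N}$ of $\mu_j$ for every $j$, if $C_3$ is large. Thresholding at this level removes all coordinates outside $S_\mu$ and at most doubles the error of the others. It retains every coordinate with $|\mu_j|>2C_3\sqrt{\ell/N}$. ∎
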